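\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\od}{\mathcal{O}(d)}
\newcommand{\odn}{\mathcal{O}(d)^{n}}
\newcommand{\sodn}{\mathcal{SO}(d)^{n}}
\newcommand{\Gs}{G^{\star}}
\newcommand{\Gst}{G^{\star\top}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\dF}{\operatorname{d}_F}
\newcommand{\dQ}{\operatorname{d}^{\mathcal Q}}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Diag}{Diag}
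\DeclareMathOperator{\Proj}{Proj}

\begin{document}
\title{\bf\Large Rotation Group Synchronization via a Sublevel Set:\\ A Short Convergence Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rotation group synchronization asks for $n$ rotations of $\mathbb R^d$, given noisy measurements of their pairwise ratios. The main result of Zhu, Li and So (2023) concerns its least-squares formulation under deterministic additive noise. It states that the objective is strongly concave near the optimum on a quotient manifold, and that the Riemannian gradient method with spectral initialization converges linearly to that optimum. We give a short, self-contained proof, which treats all $d$ at once and allows larger stepsizes and, for the spectral initialization, more noise. The key observation is that the spectral estimator is within Frobenius distance $1/8$ of the optimum, with all $n$ blocks counted together. Monotonicity of the objective then confines the iterates, so their individual blocks never have to be tracked.
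\end{abstract}

\section{Introduction}

In orthogonal group synchronization, an unknown $\Gs=[\Gs_1;\ldots;\Gs_n]\in\odn$ is to be estimated from
\[
C=\Gs\Gst+\Delta ,
\]
where the noise $\Delta\in\mathbb R^{nd\times nd}$ is symmetric. A least-squares estimator $\Gh$ is a solution of
\begin{equation}\label{SyncO}\tag{Sync-O}
\max_{G\in\odn}\ \bar f(G):=\tr(G^\top CG).
\end{equation}
When the unknown blocks are rotations, as in computer vision and robotics, one solves instead
\begin{equation}\label{SyncR}\tag{Sync-R}
\max_{G\in\sodn}\ \bar f(G).
\end{equation}
The objective is constant on each class $[G]:=\{GQ\mid Q\in\od\}$, so it induces a function $f$ on the quotient manifold $\mathcal Q:=\odn/\od$.

One line of work relaxes these problems. Spectral relaxations are studied in \cite{Sin11,Zha22}, semidefinite relaxations in \cite{BBS17,Lin20a,WZZ21}, and low-rank factorizations in \cite{Lin20a,MB23,Lin26}. A second line treats the nonconvex problem directly by the generalized power method \cite{Bou16}, whose linear convergence has been obtained from error bounds \cite{LYS17,ZWS21} and, under Gaussian noise, from leave-one-out arguments \cite{ZB18,Lin20b}.

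Zhu, Li and So \cite{ZLS23} analyze the Riemannian gradient method under the deterministic condition
\begin{equation}\label{noise}
\|\Delta\|\le\frac{n^{3/4}}{20\sqrt d},\qquad \|\Delta\Gs\|_\infty\le\frac n{20}.
\end{equation}
Their main result has three parts. The function $f$ is strongly concave and has an error bound on an explicit region around $[\Gh]$ (their Theorem 5.1 and Corollary 5.3). Iterates that stay in this region converge linearly (Theorem 6.2). Under a stronger noise condition, iterates started at the spectral estimator do stay there (Corollary 6.7). The last part is the hardest, since the region constrains every block of the error. Its proof uses a blockwise eigenvector bound, a blockwise recursion written out only for $d=3$, an estimate for the drift of the aligning rotation, and the injectivity radius of the group. We know of no other proof. The recent analysis of a related method in \cite{PHCH26} also propagates blockwise bounds along the iterates. It allows a higher noise level, but it assumes Gaussian noise and bounds the distance to $\Gs$ rather than to $\Gh$.

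In this paper we prove all three parts under \eqref{noise} alone. The argument has three steps.
\begin{itemize}
\item We compare the spectral estimator $G^0$ with $\Gh$ instead of $\Gs$. Both estimators can be at distance of order $n^{1/4}$ from $\Gs$, but they are within $1/8$ of each other (Proposition~\ref{prop:spectral}).
\item We read off strong concavity and the error bound from one fixed matrix, the dual certificate at $\Gh$ (Theorem~\ref{thm:hess} and Proposition~\ref{prop:eb}). Geodesic convexity of the region is not needed.
\item By the first step, every point whose objective value is at least $\bar f(G^0)$ lies in the region. An ascent method therefore cannot leave it (Theorem~\ref{thm:conv}). This replaces all four of the ingredients listed above.
\end{itemize}

Several of the tools are not new. The $\ell_2$ estimate and the dual certificate follow Bandeira, Boumal and Singer \cite{BBS17} and their extension to $\od$ in \cite{Lin20a,WZZ21}. The passage from sufficient ascent and an error bound to a linear rate is the scheme used in \cite{LYS17,ZWS21,ZLS23}, here in the form due to Polyak \cite{Pol63}. The last inequality in the proof of Proposition~\ref{prop:spectral} is a variant of Li's perturbation bound for polar factors \cite{Li95}. Under Gaussian noise, the spectral and least-squares estimators are known to have the same leading-order error \cite{Zha22,ZL24}. Our contribution is the deterministic constant bound on their distance and its use in place of a blockwise analysis. Apart from textbook facts, everything we use is proved below.

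\subsection{Notation}
We write $\langle X,Y\rangle=\tr(X^\top Y)$, and $\|\cdot\|_F$ and $\|\cdot\|$ for the Frobenius and operator norms. For square $A$, put $\sym(A)=(A+A^\top)/2$. The relation $A\succeq B$ includes the assertion that both matrices are symmetric. The $d\times d$ blocks of $X\in\mathbb R^{nd\times d}$ are $X_1,\ldots,X_n$, and
\[
\|X\|_\infty:=\max_i\|X_i\|_F\le\|X\|_F,\qquad \dF([X],[Y]):=\min_{Q\in\od}\|XQ-Y\|_F .
\]
We call $X$ \emph{aligned} with $Y$ if $Q=I$ attains this minimum. If $Y^\top Y=nI$, then $P_Y:=I-YY^\top/n$ is the orthogonal projector onto $\ker Y^\top$.

\subsection{Organization}
Section~\ref{sec:pre} collects elementary facts. Section~\ref{sec:est} compares the two estimators, Section~\ref{sec:land} describes the landscape, and Section~\ref{sec:alg} proves convergence. Section~\ref{sec:con} concludes. Appendix~\ref{app}, which the proofs do not use, shows that the exponent $3/4$ in \eqref{noise} cannot be raised for the rotation group.

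\section{Preliminaries}\label{sec:pre}

\subsection{Orthogonal Matrices and Alignment}
The singular value decomposition gives the Procrustes criterion:
\begin{equation}\label{procrustes}
Q=I\ \text{maximizes}\ \langle A,Q\rangle\ \text{over}\ \od\quad\Longleftrightarrow\quad A\succeq0 .
\end{equation}
For $U,V\in\od$ and $W=U-V$, expanding the products gives
\begin{equation}\label{chord}
\sym(U^\top W)=\tfrac12W^\top W,\qquad \sym(WV^\top)=-\tfrac12WW^\top .
\end{equation}
A skew-symmetric matrix $E$ is unitarily diagonalizable with eigenvalues $\mathrm i\theta$, $\theta\in\mathbb R$. The scalar bounds $|e^{\mathrm i\theta}-1|\le|\theta|$ and $|e^{\mathrm i\theta}-1-\mathrm i\theta|\le\theta^2/2$ therefore yield
\begin{equation}\label{exp}
\|\exp(E)-I\|_F\le\|E\|_F,\qquad \|\exp(E)-I-E\|_F\le\tfrac12\|E\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:align}
Let $X,Y\in\mathbb R^{nd\times d}$ satisfy $X^\top X=Y^\top Y=nI$, with $X$ aligned with $Y$. Then $W=X-Y$ satisfies $Y^\top W=-\frac12W^\top W$ and
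\[
\tfrac12\|W\|_F^2\le\|P_YX\|_F^2=\tfrac1{2n}\|XX^\top-YY^\top\|_F^2\le\|W\|_F^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{procrustes}, $Y^\top X\succeq0$, so $W^\top W=2(nI-Y^\top X)=-2Y^\top W$. Let $\sigma_1,\ldots,\sigma_d\in[0,n]$ be the eigenvalues of $Y^\top X$. Then $\|W\|_F^2=2\sum_l(n-\sigma_l)$, while both middle expressions equal $\sum_l(n-\sigma_l)(1+\sigma_l/n)$.
\end{proof}

\subsection{The Quotient Manifold}
We give $\odn$ the Frobenius metric. A tangent vector $H$ at $G$ has blocks $H_i=G_iE_i$ with $E_i$ skew-symmetric. The exponential map and the orthogonal projection onto the tangent space are
\[
\Exp_G(H)_i=G_i\exp(E_i),\qquad \Proj_G(X)_i=X_i-G_i\sym(G_i^\top X_i).
\]
We use the following standard facts about Riemannian quotients \cite[Chapters 9 and 10]{Bou23}. The tangent space of $\mathcal Q$ at $[G]$ is identified isometrically with the \emph{horizontal} tangent vectors, those with $G^\top H=0$. Under this identification $\grad f([G])=\grad\bar f(G)$ and
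\begin{equation}\label{hessdef}
\langle\Hess f([G])[H],H\rangle=\frac{\mathrm d^2}{\mathrm ds^2}\,\bar f(\Exp_G(sH))\Big|_{s=0}.
\end{equation}
The Riemannian distance $\dQ$ between two classes is the infimum of the lengths of curves in $\odn$ joining them. In particular, $\dF\le\dQ$.

\section{Estimation: from the Ground Truth to the Optimum}\label{sec:est}

Condition \eqref{noise} is assumed throughout Sections~\ref{sec:est}--\ref{sec:alg}. With $\delta:=\|\Delta\|$ and $r:=\delta\sqrt{8d/n}$, its first half implies
\begin{equation}\label{numbers}
\delta\le\frac n{20},\qquad \frac{\sqrt n\,r^2}{2}\le\frac n{100},\qquad \delta r\le\frac n{100}.
\end{equation}
The first lemma applies to both estimators. Its middle inequality says that multiplication by $C$ sends them to nearly the same matrix.

\begin{lemma}[Estimation Error]\label{lem:est}
Let $Y\in\mathbb R^{nd\times d}$ be aligned with $\Gs$ and satisfy $Y^\top Y=nI$ and $\tr(Y^\top CY)\ge\bar f(\Gs)$. Then
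\[
\|Y-\Gs\|_F\le r,\qquad \|CY-C\Gs\|_F\le\frac n{50},\qquad \|CY-n\Gs\|_\infty\le\frac n{10}.
\]
\end{lemma}
\begin{proof}
Put $W=Y-\Gs$ and $D=YY^\top-\Gs\Gst$. Since $D$ has rank at most $2d$,
\[
0\le\langle C,D\rangle=-\tfrac12\|D\|_F^2+\langle\Delta,D\rangle\le-\tfrac12\|D\|_F^2+\delta\sqrt{2d}\,\|D\|_F .
\]
Lemma~\ref{lem:align} now gives $\|W\|_F\le\|D\|_F/\sqrt n\le r$. It also gives $CW=-\frac12\Gs W^\top W+\Delta W$, whence $\|CW\|_F\le\frac12\sqrt n\,r^2+\delta r\le n/50$. The last bound follows from $CY-n\Gs=CW+\Delta\Gs$.
\end{proof}

Fix a solution $\Gh$ of \eqref{SyncO}. Our results depend only on its class, so we take $\Gh$ aligned with $\Gs$. Define the multipliers, the dual certificate and the optimality gap by
\[
\Lambda_i:=(C\Gh)_i\Gh_i^\top,\qquad \Lambda:=\Diag(\Lambda_1,\ldots,\Lambda_n),\qquad S:=\Lambda-C,\qquad h(G):=\bar f(\Gh)-\bar f(G).
\]
By construction, $S\Gh=0$.

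\begin{lemma}[Dual Certificate]\label{lem:cert}
We have $\frac{9n}{10}I\preceq\Lambda\preceq\frac{11n}{10}I$ and $\frac{4n}5P_{\Gh}\preceq S\preceq\frac{6n}5P_{\Gh}$. For every $G\in\odn$,
\begin{equation}\label{growth}
\frac{2n}5\dF([G],[\Gh])^2\le h(G)=\langle G,SG\rangle\le\frac{6n}5\dF([G],[\Gh])^2 .
\end{equation}
In particular, $[\Gh]$ is the only maximizer of $f$.
\end{lemma}
\begin{proof}
Replacing the single block $\Gh_i$ by $Q\Gh_i$, with $Q\in\od$, changes $\bar f$ by $2\langle\Lambda_i-C_{ii},Q-I\rangle$. Optimality and \eqref{procrustes} give $\Lambda_i\succeq C_{ii}\succeq-\frac n{20}I$. By Lemma~\ref{lem:est}, the singular values of $\Lambda_i$ lie in $[\frac{9n}{10},\frac{11n}{10}]$. Hence so do its eigenvalues.

It follows that $S=\Lambda-\Delta-\Gs\Gst\preceq\frac{6n}5I$, and that $x^\top Sx\ge\frac{4n}5\|x\|^2$ on $\ker\Gst$, a subspace of codimension $d$. By the Courant--Fischer theorem, $S$ has at least $nd-d$ eigenvalues in $[\frac{4n}5,\frac{6n}5]$. Since $S\Gh=0$, the other $d$ eigenvalues vanish and $\ker S$ is the column space of $\Gh$. This proves the bounds on $S$.

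Finally, $\langle G,\Lambda G\rangle=\tr\Lambda=\bar f(\Gh)$ for all $G\in\odn$. Thus $h(G)=\langle G,SG\rangle$, and \eqref{growth} follows from Lemma~\ref{lem:align} after aligning $G$ with $\Gh$.
\end{proof}

Let the columns of $\Phi\in\mathbb R^{nd\times d}$ span the eigenspace of the $d$ largest eigenvalues of $C$, with $\Phi^\top\Phi=nI$. The \emph{spectral estimator} $G^0$ is a point of $\odn$ nearest to $\Phi$ in Frobenius norm. The next proposition is the key step.

\begin{prop}[Distance between the Estimators]\label{prop:spectral}
The spectral estimator satisfies
\[
\dF([G^0],[\Gh])\le\frac18 .
\]
\end{prop}
\begin{proof}
Multiplying $\Phi$ and $G^0$ on the right by the same orthogonal matrix, we may assume that $\Phi$ is aligned with $\Gs$. Lemma~\ref{lem:est} applies to $\Phi$, because $\Phi$ maximizes $\tr(Y^\top CY)$ subject to $Y^\top Y=nI$. By Weyl's inequality, the $d$ largest eigenvalues of $C$ are within $\delta$ of $n$, so
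\begin{equation}\label{eig}
C\Phi=\Phi(nI+M)\quad\text{with}\quad M=M^\top,\quad\|M\|\le\delta .
\end{equation}
Consider
\[
B:=n\Phi+G^0M=C\Phi+(G^0-\Phi)M .
\]
Since $G^0$ is nearest to $\Phi$, we have $\|G^0-\Phi\|_F\le\|\Gs-\Phi\|_F\le r$. Lemma~\ref{lem:est}, used for both $\Phi$ and $\Gh$, then gives
\[
\|B-C\Gh\|_F\le\frac n{50}+\frac n{50}+\delta r\le\frac n{20}.
\]
By \eqref{procrustes}, $G_i^{0\top}\Phi_i\succeq0$. Hence $B_i=G_i^0K_i$ with $K_i:=nG_i^{0\top}\Phi_i+M\succeq-\frac n{20}I$. Also $(C\Gh)_i=\Lambda_i\Gh_i$ with $\Lambda_i\succeq\frac{9n}{10}I$. For $X=G^0-\Gh$, the identities \eqref{chord} therefore yield
\[
\frac n{20}\|X\|_F\ge\langle B-C\Gh,X\rangle
=\frac12\sum_{i=1}^n\Big(\langle K_i,X_i^\top X_i\rangle+\langle\Lambda_i,X_iX_i^\top\rangle\Big)
\ge\frac{2n}5\|X\|_F^2 .\qedhere
\]
\end{proof}

\section{Landscape Analysis via the Dual Certificate}\label{sec:land}

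Let $\cN$ be the set of $G\in\odn$ for which some representative $GQ$ aligned with $\Gh$ satisfies
\begin{equation}\label{region}
\|X\|_\infty\le\frac14\quad\text{and}\quad\delta\|X\|_F\le\frac n{10},\qquad\text{where }X:=GQ-\Gh .
\end{equation}
Note that $\cN$ contains every $G$ with $\dF([G],[\Gh])\le1/4$. The assertions of this section are invariant under $G\mapsto GQ$, so in proving them we take $Q=I$. Then $SG=SX=\Lambda X-\Gs\sum_jG_j^{\star\top}X_j-\Delta X$, and consequently
\begin{equation}\label{SG}
\|SG\|_\infty\le\frac{11n}{40}+\frac n4+\frac n{10}=\frac{5n}8\qquad\text{for all }G\in\cN .
\end{equation}

\begin{theorem}[Local Strong Concavity]\label{thm:hess}
Assume \eqref{noise}. For every $G\in\cN$ and every horizontal tangent vector $H$ at $G$,
\[
-\langle\Hess f([G])[H],H\rangle\ge\frac n4\|H\|_F^2 .
\]
\end{theorem}
\begin{proof}
Since $G^\top H=0$, we have $\Gh^\top H=-X^\top H$. Since $\|X\|_F^2\le n/16$, Lemma~\ref{lem:cert} gives
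\[
\langle H,SH\rangle\ge\frac{4n}5\Big(\|H\|_F^2-\frac1n\|X^\top H\|_F^2\Big)\ge\frac{3n}4\|H\|_F^2 .
\]
Write $H_i=G_iE_i$ and differentiate $h=\langle\,\cdot\,,S\,\cdot\,\rangle$ twice along the curve with blocks $G_i\exp(sE_i)$. By \eqref{hessdef} and \eqref{SG},
\[
-\langle\Hess f([G])[H],H\rangle=2\langle H,SH\rangle+2\sum_{i=1}^n\langle(SG)_i,G_iE_i^2\rangle\ge2\Big(\frac{3n}4-\frac{5n}8\Big)\|H\|_F^2 .\qedhere
\]
\end{proof}

The error bound does not require the Hessian. It suffices to test the gradient against $X$.

\begin{prop}[Local Error Bound]\label{prop:eb}
Assume \eqref{noise}. For every $G\in\cN$,
\[
h(G)\le\frac5{2n}\|\grad\bar f(G)\|_F^2,\qquad \dF([G],[\Gh])\le\dQ([G],[\Gh])\le\frac4n\|\grad\bar f(G)\|_F .
\]
\end{prop}
\begin{proof}
By \eqref{growth}, $g:=\grad\bar f(G)=-2\Proj_G(SX)$ and $h(G)=\langle X,SX\rangle$. By \eqref{chord}, $\Proj_G(X)=X-N$ with $N_i=\frac12G_iX_i^\top X_i$, so $\|N\|_F\le\frac18\|X\|_F$. Using $\|S\|\le6n/5$ and then \eqref{growth}, we obtain
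\[
\|g\|_F\|X\|_F\ge-\langle g,X\rangle=2\langle SX,X-N\rangle\ge2h(G)-\frac{3n}{10}\|X\|_F^2\ge h(G)\ge\frac{2n}5\|X\|_F^2 .
\]
Thus $\|X\|_F\le\frac5{2n}\|g\|_F$ and $h(G)\le\frac5{2n}\|g\|_F^2$.

Each $\Gh_i^\top G_i$ is within $1/4$ of $I$, so it equals $\exp(E_i)$ for a skew-symmetric $E_i$ with $\|E_i\|<\pi$. As $|\theta|\le\frac\pi2|e^{\mathrm i\theta}-1|$ for $|\theta|\le\pi$, we have $\|E_i\|_F\le\frac\pi2\|X_i\|_F$. The curve with blocks $\Gh_i\exp(sE_i)$, $0\le s\le1$, joins $\Gh$ to $G$ and has length at most $\frac\pi2\|X\|_F\le\frac4n\|g\|_F$.
\end{proof}

\begin{remark}
Theorem 5.1 and Corollary 5.3 of \cite{ZLS23} have the same noise condition, with the constants $n/5$ and $10/n$ in place of $n/4$ and $4/n$. Their region is the part of $\cN$ where, in addition, $\|X\|_F\le\sqrt n/10$. Both results therefore follow from those above.
\end{remark}

\section{Convergence of the Riemannian Gradient Method}\label{sec:alg}

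Given $G^0\in\odn$ and stepsizes $t_k>0$, the Riemannian gradient method is
\begin{equation}\label{rgm}
G^{k+1}=\Exp_{G^k}\big(t_k\grad\bar f(G^k)\big),\qquad k=0,1,\ldots
\end{equation}

\begin{prop}[Sufficient Ascent]\label{prop:ascent}
Let $G\in\cN$, $g=\grad\bar f(G)$ and $0<t\le\frac1{2n}$. Then $G^+=\Exp_G(tg)$ satisfies
\[
\|G^+-G\|_F\le t\|g\|_F,\qquad h(G^+)\le h(G)-\frac t{12}\|g\|_F^2 .
\]
\end{prop}
\begin{proof}
Put $D=G^+-G$. By \eqref{exp}, $\|D\|_F\le t\|g\|_F$ and $\sum_i\|D_i-tg_i\|_F\le\frac12t^2\|g\|_F^2$. Since $g=-2\Proj_G(SG)$, we have $2\langle SG,g\rangle=-\|g\|_F^2$. Hence, by \eqref{SG} and $\|S\|\le6n/5$,
\begin{align*}
h(G^+)-h(G)&=-t\|g\|_F^2+2\langle SG,D-tg\rangle+\langle D,SD\rangle\\
&\le-t\Big(1-\frac{5nt}8-\frac{6nt}5\Big)\|g\|_F^2\le-\frac t{12}\|g\|_F^2 .\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Linear Convergence]\label{thm:conv}
Assume \eqref{noise}, and let $\{G^k\}$ be generated by \eqref{rgm} with $0<\underline t\le t_k\le\frac1{2n}$. Suppose that either
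\begin{itemize}
\item[{\rm(a)}] $G^k\in\cN$ for all $k\ge0$, or
\item[{\rm(b)}] $G^0$ is the spectral estimator.
\end{itemize}
Put $\lambda:=1-n\underline t/30\in(0,1)$. Then there is $G^\infty\in[\Gh]$ such that, for all $k\ge0$,
\begin{gather*}
f([\Gh])-f([G^{k+1}])\le\lambda\big(f([\Gh])-f([G^k])\big),\\
\dF([G^k],[\Gh])\le\|G^k-G^\infty\|_F\le\frac{\sqrt{6/n}}{1-\sqrt\lambda}\,\big(f([\Gh])-f([G^0])\big)^{1/2}\lambda^{k/2}.
\end{gather*}
\end{theorem}
\begin{proof}
We first show that (b) implies (a). Proposition~\ref{prop:spectral} and \eqref{growth} give $h(G^0)\le\frac{6n}{5}\cdot\frac1{64}<\frac n{40}$. If $h(G^k)\le\frac n{40}$, then $\dF([G^k],[\Gh])\le\frac14$ by \eqref{growth}. Thus $G^k\in\cN$, and $h(G^{k+1})\le h(G^k)$ by Proposition~\ref{prop:ascent}. Induction gives (a).

Now assume (a), and write $h_k=h(G^k)$ and $g^k=\grad\bar f(G^k)$. Propositions~\ref{prop:ascent} and~\ref{prop:eb} give
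\[
0\le h_{k+1}\le h_k-\frac{t_k}{12}\|g^k\|_F^2\le\Big(1-\frac{nt_k}{30}\Big)h_k\le\lambda h_k .
\]
It follows that $\|G^{k+1}-G^k\|_F^2\le t_k^2\|g^k\|_F^2\le12t_kh_k\le\frac6nh_0\lambda^k$. Summing the square roots shows that $G^k$ converges to some $G^\infty$ at the stated rate. Since $h(G^\infty)=0$, \eqref{growth} gives $G^\infty\in[\Gh]$.
\end{proof}

For the rotation group, the eigenvector basis must be oriented. We change the sign of one column of $\Phi$, if necessary, so that $\det\Phi_1\ge0$.

\begin{cor}[Rotation Group]\label{cor:rot}
Assume \eqref{noise} and $\Gs\in\sodn$, and orient $\Phi$ as above. Then the spectral estimator $G^0$ is the unique point of $\sodn$ nearest to $\Phi$. The iterates in Theorem~\ref{thm:conv}{\rm(b)} lie in $\sodn$, and their limit solves both \eqref{SyncO} and \eqref{SyncR}.
\end{cor}
\begin{proof}
Choose $Q\in\od$ so that $\Phi Q$ is aligned with $\Gs$. By \eqref{eig} and Lemma~\ref{lem:est}, $\Phi_iQ(nI+M)$ is within $n/10$ of $n\Gs_i$. The segment joining these two matrices consists of invertible matrices, and $nI+M$ is positive definite, so $\det(\Phi_iQ)>0$ for all $i$. The orientation forces $\det Q=1$, so every $\det\Phi_i$ is positive. The unique orthogonal matrix nearest to $\Phi_i$, its polar factor, is therefore a rotation. Finally, \eqref{rgm} preserves the closed set $\sodn$, so $G^\infty\in[\Gh]\cap\sodn$.
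\end{proof}

\begin{remark}
Case (a) contains \cite[Theorem 6.2]{ZLS23}, where the stepsizes satisfy
\[
\underline t\le t_k\le\frac{1-\alpha}{n(d+1)+\|\Delta\|+\sqrt d\,\|\Delta G^k\|_\infty}<\frac1{2n}
\]
for some $\alpha\in(0,1)$, and where the proof gives $\lambda=1-\alpha n\underline t/300$. Case (b) and Corollary~\ref{cor:rot} contain \cite[Corollary 6.7]{ZLS23}, which assumes $\|\Delta\|\le n^{3/4}/(80\sqrt d)$, $\|\Delta\Gs\|_\infty\le n/(400d)$ and $t_k\le1/(4nd)$.
\end{remark}

\begin{remark}
The orientation of $\Phi$ is implicit in the proof of \cite[Lemma 6.6]{ZLS23}, which takes $\Phi$ aligned with $\Gs$. It cannot be omitted. If $d=2$ and $\Delta=0$, the opposite orientation makes each $\Phi_i$ a reflection, which is equidistant from all rotations.
\end{remark}

\section{Conclusion}\label{sec:con}

Under \eqref{noise}, the spectral estimator lies in the sublevel set $\{h\le n/40\}$ of the optimality gap, and this whole set lies in the region of strong concavity. The global convergence of the Riemannian gradient method thus reduces to a local argument in the Frobenius norm. The confinement applies equally to any method that never decreases $\bar f$, so it may also shorten the analysis of line-search and trust-region methods.

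\appendix
\section{Sharpness of the Exponent $3/4$}\label{app}

Proposition 4.2 of \cite{ZLS23} asserts that $\min_{Q\in\od}\|\Gh Q-\Gs\|_\infty\le8\|\Delta\Gs\|_\infty/n$ in the wider range $\|\Delta\|\le n/(6\sqrt d)$. We have neither used nor reproved that auxiliary statement. The last display of its proof replaces $\Delta\Gh$ by $\Delta\Gs$, and the following example shows that the statement itself fails. The example also shows that Corollary~\ref{cor:rot} is false for any exponent larger than $3/4$.

Let $d=2$, $n=2m+1\to\infty$, $\theta=n^{-1/4}$ and $\Gs_i=I$ for all $i$. Let $Y\in\mathcal O(2)^n$ consist of $Y_1=\Diag(1,-1)$, followed by $m$ rotations through $\theta$ and $m$ rotations through $-\theta$. Then $Y^\top\Gs=n\Diag(c_1,c_2)$ with $1-c_l\sim\theta^2/2$. The matrix $V:=P_Y\Gs=\Gs-Y\Diag(c_1,c_2)$ satisfies
\[
V^\top V=n\Diag(1-c_1^2,1-c_2^2),\qquad V_1=\Diag(0,2)+O(\theta^2),\qquad V_i=O(\theta)\quad(i\ge2).
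\]
So its columns are orthogonal, with norms asymptotic to $n^{1/4}$. Let $v$ be its second column, let $e\in\mathbb R^{2n}$ be the second coordinate vector, and put $u=P_Ye$. The entries of $u-e$ are $O(1/n)$. Define
\[
R:=\frac{2n}{\|v\|^2}(uv^\top+vu^\top),\qquad C:=YY^\top+R,\qquad \Delta:=C-\Gs\Gst .
\]
Then $RY=0$, $\|R\|\le4n/\|v\|$ and $\|YY^\top-\Gs\Gst\|_F=\sqrt{2n}\,\|V\|_F$. Hence $\|\Delta\|=O(n^{3/4})$. Moreover,
\[
\Delta\Gs=RV-nV=n\big([\,0,\ 2u\,]-V\big)+\frac{2n}{\|v\|^2}\,v\,e^\top V .
\]
The blocks of the first term on the right are $O(n\theta)$, and those of the second are $O(\sqrt n)$. Hence $\|\Delta\Gs\|_\infty=O(n^{3/4})$ as well.

For large $n$ we have $\|R\|<n$, so the columns of $Y$ span the leading eigenspace of $C$ and $[Y]$ is the only maximizer of $f$. The blocks of $Y$ have determinants of both signs. Therefore no solution of \eqref{SyncO} lies in $\mathcal{SO}(2)^n$, and $\|YQ-\Gs\|_\infty\ge2$ for every $Q\in\mathcal O(2)$, although $8\|\Delta\Gs\|_\infty/n\to0$. Setting the diagonal blocks of $\Delta$ to zero changes $\bar f$ by a constant and preserves both $O(n^{3/4})$ bounds, so the example also covers models with $\Delta_{ii}=0$.

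\end{document}
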